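# A Logarithmic Weyl Law for Diffusion Maps and Kernel Analog Forecasting on Codimension-One Hyperbolic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel analog forecasting (KAF) expands observables in the leading eigenfunctions of a Markov-normalized Gaussian kernel. On a manifold, these approach Laplacian eigenfunctions as the bandwidth $r$ tends to zero. This paper determines what happens on a strange attractor, in the limit of infinite, fully observed data. For a uniformly hyperbolic strange attractor of a smooth flow with one stable direction, sampled by its physical measure, we prove that the rescaled eigenvalues are asymptotic to $c/\log^2(N_r/\ell)$ throughout the range $2\le\ell\ll N_r$. Here, $N_r=(r\sqrt{\log(1/r)})^{-D}$, $D$ is the fractional part of the dimension of the attractor, and $c$ is explicit. The number $N_r$ is a sharp threshold for forecasting. With $\ell\ll N_r$ eigenfunctions, KAF converges to the climatological mean at every lead time, including zero; with $\ell\gg N_r$, it is consistent. The rescaled operators converge in the strong resolvent sense to a leafwise Laplacian without spectral gap. For the classical Lorenz 63 attractor, we prove a logarithmic upper bound on the first $r^{-a}$ eigenvalues, for some $a>0$, and the same loss of skill for their eigenfunctions.

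## 1. Introduction

Many data-driven methods for dynamical systems begin by computing eigenfunctions of a Markov kernel on a sampled trajectory. This construction, which originates in diffusion maps [1], supplies the basis for diffusion forecasting [2] and for kernel analog forecasting (KAF) [3–5]. Two kinds of results support it. At fixed bandwidth, the empirical eigenfunctions converge as the dataset grows [6], and Alexander and Giannakis [4] showed that KAF then converges to the conditional expectation as more eigenfunctions are retained. On a manifold, the eigenfunctions also converge, as the bandwidth shrinks, to those of a weighted Laplacian [7, 8]. The second kind of result explains why the *leading* eigenfunctions should be useful.

Dissipative chaotic systems, however, are typically supported on fractals. In [4, Section 6.2], the eigenfunctions computed on the Lorenz 63 (L63) attractor are observed to look like a Fourier basis for a heat kernel, although the manifold theory does not apply. Graph Laplacians have been analyzed near boundaries, edges, and intersections of manifolds [9], and Alikhanloo and Hinz [10] have constructed self-adjoint Laplacians along the unstable leaves of hyperbolic attractors. To our knowledge, the small-bandwidth behavior of the kernel eigenvalues has not been determined for any strange attractor.

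This paper determines it, with the exact constant, for uniformly hyperbolic strange attractors of flows with one stable direction. That class includes every uniformly hyperbolic strange attractor of a smooth flow in $\mathbb R^3$. The manifold picture fails on these sets. Each rescaled eigenvalue of fixed index tends to zero, the nontrivial ones like $\log^{-2}(1/r)$, and a polynomially large number of leading nonconstant eigenfunctions become orthogonal to every fixed observable. We identify that number up to a constant factor. We also prove that the collapse occurs for L63, where we obtain an upper bound but not the exact law.

The closest precedent we know is combinatorial: de Bruijn graphs have a spectral gap of inverse-square-logarithmic order, by the explicit diagonalization of Delorme and Tillich [11]. No diagonalization is available for a nonlinear flow. Our proof instead combines four classical ideas: the collapse of stable segments in Williams's theory of expanding attractors [12], the translation representation of Lax and Phillips [13], a positivity argument of the kind used by Yudin in packing problems [14], and the correctors of homogenization theory [15].

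Section 2 describes the setting and states the results. Section 3 compares the kernel energy with a leafwise energy, and Section 4 proves the logarithmic Weyl law. Section 5 treats L63, and Section 6 concludes. Two technical lemmas are proved in Appendix A.

## 2. Kernel analog forecasting at small bandwidth

### 2.1. Mathematical background

*Dynamical system.* Let $M$ be a smooth submanifold of a Euclidean covariate space $\mathcal X$, and let $\Phi^t$ be the flow of a $C^\infty$ vector field $V$ on $M$. Let $\mu$ be an ergodic invariant probability measure with compact support $\Omega$. The state is fully observed; for example, $M$ may be the image of a delay embedding. The Koopman group $U^tf=f\circ\Phi^t$ acts on the real space $L^2(\mu)$, whose norm is denoted by $\|\cdot\|$. We also write $V$ for its skew-adjoint generator.

*Markov kernel.* We use the symmetric normalization of Coifman and Hirn [16], as in [4, Section 5.2]. For $r>0$, set

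$$k(x,z)=e^{-|x-z|^2/2r^2},\qquad u(x)=\int k(x,z)\,d\mu(z),\qquad v(z)=\int\frac{k(x,z)}{u(x)}\,d\mu(x),$$

$$G_rf(x)=\iint\frac{k(x,z)k(z,x')}{u(x)v(z)u(x')}f(x')\,d\mu(z)\,d\mu(x').$$

The operator $G_r$ is compact, self-adjoint, and positive, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_1=1,\phi_2,\ldots$. The rescaled eigenvalues and the kernel energy are

$$\Lambda_\ell=\Lambda_\ell(r)=\frac{1-\lambda_\ell}{r^2},\qquad \mathcal E_r(f)=\frac{\langle f,(I-G_r)f\rangle}{r^2}.$$

This is the scaling under which the eigenvalues have finite, nontrivial limits on a manifold.

*Target function.* Let $\Pi_\ell$ be the orthogonal projection onto $H_\ell=\operatorname{span}\{\phi_1,\ldots,\phi_\ell\}$. For a response $Y\in L^2(\mu)$, the ideal KAF target function at lead time $\tau$ is

$$f_{\tau,\ell}=\Pi_\ell U^\tau Y.$$

Under the assumptions of [4, Section 3.2], it is the large-data limit of the empirical forecast. The optimal forecast is $U^\tau Y$ itself.

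### 2.2. Hyperbolic strange attractors

**Definition 1.** We call $(\Omega,\mu)$ a *codimension-one strange attractor* if:

- $\Omega$ is a transitive, uniformly hyperbolic attractor with empty interior in $M$;
- its splitting $E^s\oplus\mathbb RV\oplus E^u$ has $\dim E^s=1$ and $\dim E^u\ge1$;
- $\mu$ is its physical (SRB) measure.

Such a set is locally a Cantor set of weak-unstable leaves. The leaves have dimension $m=\dim M-1$ and are tangent to $E^{cu}=\mathbb RV\oplus E^u$. Mixing is not assumed.

Let $df$ denote the differential of $f$ along these leaves, measured in the metric induced from $\mathcal X$. Let $\mathcal W$ be the Sobolev space of $f\in L^2(\mu)$ whose weak leafwise differential satisfies $\|df\|<\infty$. For $f\in\mathcal W$, we have $Vf=df(V)$. The closed form $\|df\|^2$ defines a nonnegative self-adjoint operator $\Delta$, a leafwise Laplacian of the type constructed in [10].

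Three constants enter the results:

- $D=\dim_H\Omega-m\in(0,1)$ is the transverse dimension.
- $-\chi<0$ is the stable Lyapunov exponent of $\mu$.
- $\sigma=\inf_{\varphi\in\mathcal W}\|\eta+d\varphi\|$, where $\eta$ is the leafwise 1-form with $\eta(V)=1$ and $\eta|_{E^u}=0$.

Since $\int(\eta+d\varphi)(V)\,d\mu=1$, we have $\sigma>0$. Finally, put

$$s=r\sqrt{\log(1/r)},\qquad N_r=s^{-D}.$$

### 2.3. Main results

All limits are taken as $r\to0$, and $\ell$ may depend on $r$.

**Theorem 2 (logarithmic Weyl law).** *On a codimension-one strange attractor, the following hold.*

*(i) If $\ell\ge2$ and $\ell/N_r\to0$, then*

$$\Lambda_\ell(r)=(1+o(1))\left(\frac{\pi\sigma\chi D}{\log(N_r/\ell)}\right)^2 .$$

*In particular, $\log^2(1/r)\,\Lambda_\ell(r)\to(\pi\sigma\chi)^2$ for every fixed $\ell\ge2$.*

*(ii) There is a constant $C$ such that $\Lambda_\ell(r)\asymp(\ell/N_r)^{2/m}$, uniformly for small $r$ and $CN_r\le\ell\le r^{-m/2}N_r$.*

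**Theorem 3 (forecasting threshold).** *On a codimension-one strange attractor, let $Y\in L^2(\mu)$. If $\ell/N_r\to0$, then*

$$\sup_{\tau\ge0}\Big\|f_{\tau,\ell}-\int Y\,d\mu\Big\|\to0. \tag{1}$$

*If $\ell/N_r\to\infty$, then $\|f_{\tau,\ell}-U^\tau Y\|\to0$ for every $\tau$.*

**Theorem 4 (limit operator).** *On a codimension-one strange attractor, $(I-G_r)/r^2\to\Delta$ in the strong resolvent sense. The kernel of $\Delta$ consists of the constants, and $0$ is not isolated in its spectrum.*

**Theorem 5 (Lorenz 63).** *Let $\mu$ be the physical measure of the L63 system in $\mathbb R^3$ with the classical parameters $(10,28,8/3)$. There are $a,C>0$ such that, for all small $r$ and all $\ell\le r^{-a}$,*

$$\Lambda_\ell(r)\le C\left(\frac{\log\log(1/r)}{\log(1/r)}\right)^2 .$$

*For such $\ell$, (1) holds for every $Y\in L^2(\mu)$.*

The mechanism behind Theorem 2 is as follows. The transverse position of a point records its past, and the kernel resolves that record over a time of about $T=\log(1/r)/\chi$. A function of the resolved past is nearly constant in the unstable directions, so its main energy cost comes from its variation along the flow. A weighted time average over the record therefore costs about $(\pi\sigma/T)^2$, a multiple of the first Dirichlet eigenvalue of $[0,T]$.

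## 3. Kernel energy and convergence

Constants $C,c>0$ may change from line to line, but never depend on $r$ or $\ell$.

### 3.1. Energy and forecast skill

This subsection uses no hyperbolicity. Let $(\mathsf x,\mathsf z)$ be a random pair with law $k(x,z)u(x)^{-1}d\mu(x)\,d\mu(z)$, so that $\mathsf x$ has law $\mu$. Write $\mathbb E_x$ for expectation given $\mathsf x=x$, and set $\tilde f(z)=\mathbb E[f(\mathsf x)\mid\mathsf z=z]$. Then $G_rf(x)=\mathbb E_x\tilde f(\mathsf z)$, and

$$r^2\mathcal E_r(f)=\mathbb E|f(\mathsf x)-\tilde f(\mathsf z)|^2\le\mathbb E|f(\mathsf x)-f(\mathsf z)|^2. \tag{2}$$

Tile $\mathcal X$ by cubes $Q$ of diameter $r$. Since $u\ge e^{-1/2}\mu(Q)$ on $Q$, summing over the cubes gives

$$\sup_z\int\frac{k(x,z)^{1/2}}{u(x)}\,d\mu(x)\le C,\qquad\text{and hence}\qquad\mathbb E|\mathsf x-\mathsf z|^p\le C_pr^p\quad(p>0). \tag{3}$$

The function $G_rf$ is smooth on $\mathcal X$. Its gradient at $x$ is $r^{-2}$ times the conditional covariance of $\tilde f(\mathsf z)$ and $\mathsf z$. Thus, for every vector $e$,

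$$|e\cdot\nabla G_rf(x)|^2\le r^{-4}\,\mathbb E_x|e\cdot(\mathsf z-x)|^2\;\mathbb E_x|\tilde f(\mathsf z)-f(x)|^2. \tag{4}$$

By (2), (3), and the Cauchy–Schwarz inequality, $\|\nabla G_rf\|_{L^1(\mu)}\le C\mathcal E_r(f)^{1/2}$. Also, $\|G_rf-f\|\le r\,\mathcal E_r(f)^{1/2}$, because $0\le G_r\le I$.

**Proposition 6.** *In the setting of Section 2.1, let $Y\in L^2(\mu)$. If $\Lambda_\ell\to0$, then (1) holds. If $\Lambda_\ell\to\infty$, then $\Pi_\ell\to I$ strongly.*

*Proof.* For the first claim, we may assume that $Y$ is bounded with mean zero. Let $f\in H_\ell$ have unit norm, and put $g=G_rf$. Then $\|U^{-t}g-g\|_{L^1}\le Ct\Lambda_\ell^{1/2}$. Averaging over $t\in[0,T]$ gives

$$|\langle f,U^\tau Y\rangle|\le\Big\|\frac1T\int_0^TU^tY\,dt\Big\|+(r+CT)\Lambda_\ell^{1/2}\|Y\|_\infty .$$

This bound is independent of $f$ and $\tau$. Let $r\to0$, then $T\to\infty$, and use the mean ergodic theorem.

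For the second claim, (2) and (3) give, for Lipschitz $F$,

$$\|F-\Pi_\ell F\|^2\le\mathcal E_r(F)/\Lambda_{\ell+1}\le C\operatorname{Lip}(F)^2/\Lambda_{\ell+1}. \tag{5}$$

Lipschitz functions are dense in $L^2(\mu)$. ∎

Since $\Lambda_\ell$ is nondecreasing in $\ell$, Theorem 3 follows from Theorem 2 and Proposition 6.

### 3.2. Charts and clusters

Until the end of Section 4, $(\Omega,\mu)$ is as in Definition 1. Fix a small $\delta>0$, and put $J_t(x)=\|D\Phi^t|_{E^s(x)}\|$. We use the following standard properties. See [17, 18] for the local structure and the SRB measure, [19] for the consequences of conformality on $E^s$, which is automatic in dimension one, and [20] for large deviations.

**(H1) Charts.** $\Omega$ has a finite cover by relatively open sets of the form $\{(y,\gamma_a(y)):y\in B,\ a\in A\}$, in suitable orthonormal coordinates on $\mathcal X$. Here, $B\subset\mathbb R^m$ is an open cube, $A$ is compact, and $\gamma_a(0)=a$. The graphs, called plaques, are pieces of leaves and depend continuously on $a$ in $C^1$. Moreover,

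$$|D\gamma_a|\le\delta,\qquad|\gamma_a(y)-\gamma_{a'}(y)|\asymp|a-a'|,\qquad d\mu=\rho(y,a)\,dy\,d\nu(a),$$

with $\rho$ continuous and $|\rho-1|\le\delta$. We use $(y,a)$ as coordinates.

**(H2) Regularity.** The measure $\mu$ is doubling, and each $A$ is Ahlfors $D$-regular.

**(H3) Holonomy.** Sliding along local stable manifolds from plaque $a$ to plaque $a'$ moves points by $O(|a-a'|)$. This map is absolutely continuous, and its Jacobian tends uniformly to $1$ as $|a-a'|\to0$.

**(H4) Distortion.** For $t\ge0$ and $x,x'\in\Omega$, we have $|\Phi^{-t}x-\Phi^{-t}x'|\le CJ_{-t}(x)|x-x'|$. If $x'\in W^s_{\rm loc}(x)$, then also $|\Phi^tx-\Phi^tx'|\le CJ_t(x)|x-x'|$.

**(H5) Large deviations.** For continuous $w$ and $\epsilon>0$, the set where $|T^{-1}\int_0^TU^tw\,dt-\int w\,d\mu|>\epsilon$ has volume at most $Ce^{-cT}$ in every plaque. In particular, this applies to the deviation of $T^{-1}\log J_T$ from $-\chi$.

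The first estimate in (H4) combines local product structure, stable bounded distortion, and the boundedness of $D\Phi^{-t}$ on $E^{cu}$. The plaque form of (H5) follows from the ambient-volume form by thickening a plaque along stable manifolds.

Fix a smooth partition of unity $\{\zeta_i\}$ subordinate to the charts. Constants may depend on $\delta$ and the charts, except in expressions $O(\delta)$, where they do not.

A *$t$-cluster* of $A$ is a maximal subset whose points are joined by chains with steps of length at most $t$. A chain of diameter $R\ge t$ contains at least $cR/t$ points that are $t$-separated, whereas (H2) allows at most $C(R/t)^D$. Since $D<1$, clusters have diameter at most $Ct$. Their number is therefore comparable to $t^{-D}$ for $t\le1$. In a chart, $P_t$ denotes averaging in $a$ over $t$-clusters with respect to $\nu$, at fixed $y$.

### 3.3. Comparison of the energies

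The doubling property gives, uniformly in $x\in\Omega$,

$$\mathbb E_xe^{|\mathsf z-x|^2/4r^2}\le C,\qquad u(x)\le C\mu(B(x,r)), \tag{6}$$

with $C$ independent of $\delta$. Call the event $|\mathsf x-\mathsf z|\le4s$ *near*, and its complement *far*. On the far event, $k\le r^4k^{1/2}$. Hence, by (3) and (6),

$$\mathbb E\,1_{\rm far}|f(\mathsf x)-f(\mathsf z)|^2\le Cr^4\|f\|^2. \tag{7}$$

**Lemma 7.** *Let $x=(y,a)$ lie in a fixed compact subset of a chart, and let $r$ be small. On the near event, write $\mathsf z=(y+w,a')$. Given $\mathsf x=x$, the law of $w$ restricted to this event is at most $1+O(\delta)$ times the centered Gaussian law with covariance $r^2(1-\delta)^{-1}I$.*

*Proof.* For $z=(y+w,a')$, put $R^2=|w|^2+|\gamma_a(y)-\gamma_{a'}(y)|^2$. The slope bound gives $(1-\delta)R^2\le|x-z|^2\le(1+2\delta)R^2$. Thus $k_*=e^{-(1-\delta)R^2/2r^2}$ satisfies $k\le k_*\le k^{1-3\delta}$ in the chart.

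By (6) and Jensen's inequality, $\int k^{1-3\delta}d\mu\le(1+O(\delta))u(x)$. In the chart, the law of $\mathsf z$ is therefore at most $1+O(\delta)$ times the normalization of $k_*\,dw\,d\nu(a')$. This is a product measure. Its first factor is the stated Gaussian, conditioned on a set of probability $1-o(1)$. ∎

Lemma 7, the slope bound, and (6) give $\mathbb E_x|e\cdot(\mathsf z-x)|^2\le(1+O(\delta))r^2$ for unit vectors $e\in E^{cu}(x)$ and small $r$. Since $\delta$ is arbitrary, (4) yields, uniformly in $f$,

$$\|dG_rf\|^2\le(1+o(1))\,\mathcal E_r(f). \tag{8}$$

On $H_\ell$, the inverse of $G_r$ has norm $(1-r^2\Lambda_\ell)^{-1}$. Consequently,

$$\|df\|^2\le(1+o(1))\Lambda_\ell\|f\|^2\qquad\text{if } f\in H_\ell\text{ and }\Lambda_\ell\le1/r. \tag{9}$$

The next two lemmas identify $s$ as the transverse scale resolved by the kernel.

**Lemma 8.** *Given a measurable equivalence relation on $\Omega$ whose classes have diameter at most $s/2$, every $f\in L^2(\mu)$ lies within distance $Cr^{3/4}\mathcal E_r(f)^{1/2}$ of a function that is constant on classes.*

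*Proof.* Let $O_x$ be the $s/2$-neighborhood of the class of $x$, and let $f^\sharp(x)$ be the $\mu$-average of $\tilde f$ over $O_x$. Since $B(x,s/2)\subset O_x\subset B(x,s)$, we have $k(x,\cdot)\ge r^{1/2}$ on $O_x$ and $u(x)\le C\mu(O_x)$. Therefore

$$|f(x)-f^\sharp(x)|^2\le Cr^{-1/2}\,\mathbb E_x|f(x)-\tilde f(\mathsf z)|^2 .$$

Integrate and use (2). ∎

Choose $K$ so that points of a chart at distance at most $4s$ belong to the same $Ks$-cluster. For $F\in\mathcal W$, let $F_i=P_{Ks}F$ in chart $i$, and define

$$\mathcal RF=\sum_i\zeta_iF_i,\qquad\omega(F)=\sum_i\|F-F_i\|_{L^2(\text{chart }i)} .$$

**Lemma 9.** *For small $r$ and all $F\in\mathcal W$, we have $\|\mathcal RF-F\|\le\omega(F)$ and*

$$\mathcal E_r(\mathcal RF)^{1/2}\le(1+O(\delta))\|dF\|+C\omega(F)+Cr\|F\|.$$

*Proof.* The first bound is immediate. For the second, use (2), and treat the far event by (7). On the near event,

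$$\mathcal RF(\mathsf x)-\mathcal RF(\mathsf z)=\sum_i\zeta_i(\mathsf z)\big(F_i(\mathsf x)-F_i(\mathsf z)\big)+\sum_i\big(\zeta_i(\mathsf x)-\zeta_i(\mathsf z)\big)\big(F_i(\mathsf x)-F(\mathsf x)\big).$$

By (6), the second sum has $L^2$ norm at most $Cr\,\omega(F)$. In the first sum the cluster does not change, so

$$|F_i(\mathsf x)-F_i(\mathsf z)|^2\le\int_0^1|w\cdot\nabla_yF_i(y+tw,a)|^2dt .$$

Convexity, Lemma 7, and a translation in $y$ bound the mean square of that sum by

$$(1+O(\delta))\,r^2\sum_i\int(\zeta_i+Cs)|\nabla_yF_i|^2\,dy\,d\nu .$$

Now $|\nabla_yF_i|^2\le P_{Ks}|\nabla_yF|^2$, and $\zeta_i$ varies by $O(s)$ across a cluster. The expression is thus at most $(1+O(\delta))r^2\|dF\|^2$ for small $r$. ∎

### 3.4. Consequences

*Convergence of the operators.* Suppose $f_r\to f$ weakly with bounded energy. Then $G_rf_r\to f$ weakly, and (8) gives $f\in\mathcal W$ and $\|df\|^2\le\liminf\mathcal E_r(f_r)$. Conversely, for fixed $F\in\mathcal W$ we have $\omega(F)\to0$. Lemma 9, with $\delta\to0$ slowly, provides $f_r\to F$ in norm with $\limsup\mathcal E_r(f_r)\le\|dF\|^2$. This is Mosco convergence, which is equivalent to strong resolvent convergence [21].

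If $df=0$, then $Vf=0$, so $f$ is constant by ergodicity. The last claim of Theorem 4 is proved in Section 4.2.

*Proof of Theorem 2(ii).* For the lower bound, we may assume $\Lambda_\ell\le1/r$. Divide each cube $B$ into $j^m$ equal subcubes, and each $A$ into $cs$-clusters, with $c$ small enough for Lemma 8 to apply. There are at most $Cj^mN_r$ product cells. Choose $j\asymp(\ell/N_r)^{1/m}$ so that this number is less than $\ell$.

Some unit vector $f\in H_\ell$ then has zero $dy\,d\nu$-mean on every cell. Cell averaging is the composition of averaging in $y$ and averaging in $a$. The Poincaré inequality, Lemma 8, and (9) give

$$1\le Cj^{-1}\|df\|+Cr^{3/4}\Lambda_\ell^{1/2}\le Cj^{-1}\Lambda_\ell^{1/2}.$$

For the upper bound, take $j^m$ disjointly supported bumps of width comparable to $1/j$ in a fixed compact part of one cube $B$. Multiply them by the indicators of the $Ks$-clusters. These products span a space of dimension at least $cj^mN_r$. On it, (2), (7), and Lemma 7 give $\mathcal E_r(F)\le Cj^2\|F\|^2$. Apply the min–max principle. ∎

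## 4. The logarithmic Weyl law

Assume $\ell\ge2$ and $\ell/N_r\to0$, and put

$$L=D^{-1}\log(N_r/\ell).$$

Then $L\to\infty$ and $r\le s\le e^{-L}$. We must show that $L\Lambda_\ell^{1/2}\to\pi\sigma\chi$.

### 4.1. Slowly varying functions

The backward flow preserves $V$ and contracts $E^u$. Therefore, for $f\in\mathcal W$ and $t\ge0$,

$$\|d(U^{-t}f)-(U^{-t}Vf)\,\eta\|\le Ce^{-ct}\|df\|. \tag{10}$$

In particular, the resolvents $R_\lambda=(I+\lambda V)^{-1}=\int_0^\infty e^{-t}U^{-\lambda t}dt$ satisfy $\|dR_\lambda f\|\le C\|df\|$, uniformly in $\lambda>0$.

**Lemma 10.** *If $\|g_n\|=1$ and $\|dg_n\|\to0$, then $g_n^2\mu\to\mu$ weakly. Consequently, for each continuous $w\ge0$ there is $C$ such that*

$$\int wg^2d\mu\le\Big(\int w\,d\mu+\delta\Big)\|g\|^2+C\|dg\|^2,\qquad g\in\mathcal W. \tag{11}$$

*Proof.* For continuous $w$, let $w_T=T^{-1}\int_0^TU^tw\,dt$. Since $\|Vg_n\|\to0$, we have $\int(w-w_T)g_n^2\,d\mu\to0$ for fixed $T$. By the Poincaré inequality on plaques, $g_n$ is within $o(1)$ of a function of $a$ in each chart. Hence

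$$\limsup_n\int\Big|w_T-\int w\,d\mu\Big|\,g_n^2\,d\mu\le C\sup_{\text{plaques}}\int\Big|w_T-\int w\,d\mu\Big|\,dy .$$

By (H5), the right side tends to zero as $T\to\infty$. If (11) failed for every $C=n$, normalized counterexamples would contradict the first claim. ∎

The following two lemmas, proved in Appendix A, supply the factors $\pi$ and $\sigma$ in the lower bound.

**Lemma 11.** *Let $Q_t=U^tQ_0U^{-t}$ be a decreasing family of orthogonal projections. For $0<\vartheta<\pi$ there is $C_\vartheta$, depending only on $\vartheta$, such that for all $T>0$ and all $f$ in the domain of $V$,*

$$T^2\|Vf\|^2\ge\vartheta^2\|f\|^2-C_\vartheta\big(\|f-Q_0f\|^2+\|Q_Tf\|^2\big).$$

**Lemma 12.** *If $f_n,g_n\in\mathcal W$ satisfy $\|df_n\|\le1$, $\|g_n\|=1$, and $\|dg_n\|\to0$, then $\limsup\sigma|\langle Vf_n,g_n\rangle|\le1$.*

We also need a counting principle.

**Lemma 13.** *Let $q$ be a quadratic form on $\mathbb R^n$ with $q(\alpha)\le b|\alpha|^2$ and $\operatorname{tr}q\ge2\theta n>0$. Then $q(\alpha)\ge\theta|\alpha|^2$ on a subspace of dimension at least $\theta n/b$.*

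*Proof.* If $n'$ eigenvalues are at least $\theta$, then $2\theta n\le n'b+\theta n$. ∎

### 4.2. Upper bound

*Test functions.* Set

$$T=(1-3\delta)L/\chi,\qquad s_0=se^{(1-\delta)L}\le e^{-\delta L}.$$

In one chart, let $A_1,\ldots,A_n$ be the $s_0$-clusters, so that $n\asymp\ell e^{\delta DL}$. Fix a nonzero $b\in C_c^\infty(B)$ with $b\ge0$. For $\alpha\in\mathbb R^n$, define

$$h=\sum_j\alpha_j\frac{b(y)1_{A_j}(a)}{\nu(A_j)^{1/2}},\qquad F=\int_0^T\sin(\pi t/T)\,U^{-t}h\,dt .$$

We have $\|h\|\asymp|\alpha|$ and $\|dh\|\le C|\alpha|$. Integration by parts gives

$$VF=\frac\pi T\int_0^T\cos(\pi t/T)\,U^{-t}h\,dt,\qquad V^2F=\frac\pi T\,(h+U^{-T}h)-\frac{\pi^2}{T^2}F. \tag{12}$$

Suppose $\alpha$ is a coordinate vector. Then $h$ and $F$ are nonnegative, so

$$\|VF\|^2=-\langle V^2F,F\rangle\le\pi^2T^{-2}\|F\|^2 .$$

Moreover, $\langle U^th,h\rangle$ is nonnegative for all $t$, and is at least $c$ for $|t|\le c$. Thus $\|F\|^2\ge cT$.

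It follows that the form $q(\alpha)=(1+\delta)\pi^2T^{-2}\|F\|^2-\|VF\|^2$ has trace at least $cn/T$. It also satisfies $q(\alpha)\le C|\alpha|^2$. By Lemma 13, for small $r$ there is a subspace $S$ of dimension at least $cn/T\ge\ell$ on which

$$\|VF\|\le(1+\delta)\frac\pi T\|F\|,\qquad|\alpha|\le CT^{-1/2}\|F\|. \tag{13}$$

*Correction along the leaves.* Finite sums of functions $\zeta_i\,\psi(y)1_{A'}(a)$, with $\psi$ smooth and $A'$ a cluster, are dense in $\mathcal W$. We may therefore fix a Lipschitz function $\varphi$, with $d\varphi$ continuous, such that $\|\eta+d\varphi\|\le\sigma+\delta$. Put

$$f=F+\varphi\,VF .$$

By (10), (12), and $\sin(\pi t/T)\le\pi t/T$,

$$\|dF-(VF)\eta\|+\|d(VF)\|\le C|\alpha|/T .$$

Hence $df=(VF)(\eta+d\varphi)$, up to an error of norm $C|\alpha|/T$. Apply (11) with $w=|\eta+d\varphi|^2$ and $g=VF$. Together with (13), this gives, for $\alpha\in S$ and small $r$,

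$$\|f\|=(1+o(1))\|F\|,\qquad\|df\|\le(1+O(\delta))\frac{\pi\sigma}T\|f\|. \tag{14}$$

Since $\dim S\ge2$ and $T\to\infty$, the operator $\Delta$ has no spectral gap. This completes the proof of Theorem 4.

*Transverse oscillation.* We claim that

$$\omega(U^{-t}h)\le Ce^{-cL}|\alpha|,\qquad0\le t\le T. \tag{15}$$

In any chart, sample $x=(y,a)$ from $dy\,d\nu$. Form $x'=(y,a')$ by resampling $a$ within its $Ks$-cluster. Both marginals are at most $C\mu$, and $|x-x'|\le Cs$. It suffices to bound the mean square of $h(\Phi^{-t}x)-h(\Phi^{-t}x')$. Call a point *good* if $J_{-t}\le e^{(1-2\delta)L}$ there.

If either point is good, (H4) gives $|\Phi^{-t}x-\Phi^{-t}x'|\le Cs_0e^{-\delta L}$. Whenever one of these images lies in the support of $h$, both therefore lie in the same set $B\times A_j$. The difference is then at most $Ce^{-\delta L}|\alpha_j|\nu(A_j)^{-1/2}$. By invariance of $\mu$, such pairs contribute at most $Ce^{-2\delta L}|\alpha|^2$.

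The pairs with neither point good contribute at most

$$C\int_{\{J_t<e^{-(1-2\delta)L}\}}h^2\,d\mu .$$

Since $J_T\le CJ_t$ and $\chi T=(1-3\delta)L$, (H5) shows that the domain of integration has volume at most $Ce^{-cL}$ in every plaque. This contribution is thus at most $Ce^{-cL}|\alpha|^2$, which proves (15).

Because $\varphi$ is Lipschitz, $\omega(\varphi g)\le C\omega(g)+Cs\|g\|$. So (15) gives $\omega(f)\le CTe^{-cL}|\alpha|=o(\|f\|/T)$ on $S$. Apply Lemma 9, (14), and the min–max principle to the space $\{\mathcal Rf:\alpha\in S\}$. Letting $\delta\to0$, we obtain

$$\limsup L\Lambda_\ell^{1/2}\le\pi\sigma\chi. \tag{16}$$

### 4.3. Lower bound

Now set $T=(1+3\delta)L/\chi$. By (9) and (16), every unit vector $f\in H_\ell$ satisfies

$$\|df\|\le(1+o(1))\Lambda_\ell^{1/2}\le C/T. \tag{17}$$

*A decreasing family of projections.* Call $x,x'\in\Omega$ adjacent if $x'\in W^s_{\rm loc}(x)$ and $|\Phi^tx-\Phi^tx'|\le\kappa s$ for all $t\ge0$. Consider the equivalence relation generated by adjacency. Stable curves are uniformly transverse to plaques, so the bound on cluster diameters shows that classes have diameter at most $C\kappa s$. Fix $\kappa>0$ so that this is at most $s/2$.

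Let $Q_0$ be the projection onto the closed subspace of functions having a version that is constant on classes. The forward flow preserves adjacency, so $Q_t=U^tQ_0U^{-t}$ is decreasing in $t$. By Lemma 8, uniformly over unit vectors $f\in H_\ell$,

$$\|f-Q_0f\|\to0. \tag{18}$$

*Choice of $f$.* Write $\bar f(a)$ for the average of $f(\cdot,a)$ over $B$. We choose a unit vector $f\in H_\ell$ and a new scale $s_0$ such that

$$s_0\to0,\qquad s_0\le se^{(1+\delta)L},\qquad\|P_{s_0}\bar f\|_{L^2(\nu)}\to0\ \text{ in every chart}. \tag{19}$$

After passing to subsequences, there are two cases.

- If $se^{(1+\delta)L}\to0$, take $s_0$ equal to this number. The total number of clusters is at most $C\ell e^{-\delta DL}<\ell$, so we can impose $P_{s_0}\bar f=0$ in all charts.
- If $se^{(1+\delta)L}$ is bounded below, take $f=\phi_2$. By (16) and Proposition 6, $f\to0$ weakly. For fixed $t$, the map $f\mapsto P_t\bar f$ has finite rank, so (19) holds if $s_0\to0$ slowly enough.

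*Decay of $Q_Tf$.* The function $g=Q_Tf$ has a version $g_0\circ\Phi^T$, with $g_0$ constant on classes. Take plaques $a,a'$ in the same $s_0$-cluster, and points $x,x'$ on them related by stable holonomy. If $J_T(x)\le e^{-(1+2\delta)L}$, then (H3), (H4), and (19) give

$$|\Phi^{T+t}x-\Phi^{T+t}x'|\le Cse^{-\delta L}\le\kappa s\qquad(t\ge0).$$

Hence $g(x)=g(x')$. By (H5), the condition on $J_T$ fails only on a set of plaque volume $o(1)$.

In chart $i$, put $I(a)=\int\zeta_i\,g\rho\,dy$. Change variables by the holonomy, and use the Cauchy–Schwarz inequality on the exceptional set and its image. Since $s_0\to0$, we get, uniformly over $a,a'$ in a common cluster,

$$|I(a)-I(a')|\le o(1)\big(\|g(\cdot,a)\|_{L^2(B)}+\|g(\cdot,a')\|_{L^2(B)}\big).$$

Thus $\|I-P_{s_0}I\|_{L^2(\nu)}\to0$. The Poincaré inequality on plaques, (17), and (19) now give

$$\int\zeta_ifg\,d\mu=\int\bar fI\,d\nu+o(1)=\int(P_{s_0}\bar f)\,I\,d\nu+o(1)=o(1).$$

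Summing over the charts,

$$\|Q_Tf\|^2=\langle f,g\rangle\to0. \tag{20}$$

*Conclusion.* Let $f_1=R_{\epsilon T}f$. By (17), $\|f-f_1\|\le\epsilon T\|Vf\|\le C\epsilon$. Apply Lemma 11 to $f_1$, using (18) and (20). Choosing $\vartheta$ close to $\pi$, and then fixing $\epsilon$ small, we obtain for small $r$

$$\|Vf_1\|\ge(\pi-\delta)/T .$$

Put $g_1=Vf_1/\|Vf_1\|$. Since $Vf_1=(f-f_1)/(\epsilon T)$, we have $\|dg_1\|\le C\epsilon^{-1}\|df\|\to0$. By skew-adjointness,

$$\langle Vf,Vf_1\rangle=\langle(I+\epsilon TV)Vf_1,Vf_1\rangle=\|Vf_1\|^2 .$$

Lemma 12, applied to $f/\|df\|$ and $g_1$, therefore gives $\|df\|\ge(\sigma-o(1))(\pi-\delta)/T$. Combine this with (17) and let $\delta\to0$. We find $\liminf L\Lambda_\ell^{1/2}\ge\pi\sigma\chi$, which completes the proof of Theorem 2. ∎

## 5. Application to the Lorenz 63 system

### 5.1. Structure of the attractor

The L63 attractor contains an equilibrium, so Section 3.2 does not apply. We use the following known facts instead.

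**(L1)** The attractor is singular hyperbolic [22, 23]. It has a continuous invariant splitting $E^s\oplus E^{cu}$, with $\dim E^s=1$, $V\in E^{cu}$, and $|\det D\Phi^{-t}|_{E^{cu}}|\le Ce^{-c_0t}$ for some $c_0>0$ and all $t\ge0$. Its only equilibrium is the origin.

**(L2)** The stable manifolds form an invariant $C^{1+\gamma}$ foliation of a neighborhood of the attractor, for some $\gamma\in(0,1)$ [24].

**(L3)** The measure $\mu$ is ergodic. It is the suspension of a measure on a global cross-section through which orbits approach the origin. The quotient of that measure along stable leaves has bounded density [25, Sections 2–4].

**Lemma 14.** *There is a measurable field $\eta$ of linear functionals on $E^{cu}$, with $|\eta|\in L^{5/2}(\mu)$, such that*

$$\epsilon_t(x)=\sup_{e\in E^{cu}(x),\,|e|=1}|D\Phi^{-t}e-\eta(e)V(\Phi^{-t}x)|\qquad\text{satisfies}\qquad\|\epsilon_t\|_{L^{5/2}}\le Ce^{-c_0t}.$$

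*Proof.* We first show that $\int|V|^{-5}d\mu<\infty$. The eigenvalues at the origin are $\lambda=(\sqrt{1201}-11)/2$, $-11-\lambda$, and $-\beta=-8/3$. They are nonresonant, so the flow is smoothly linearizable there [26]. An orbit arriving from the cross-section with unstable coordinate $\xi$ satisfies $|V|\ge c\max(|\xi|e^{\lambda t},e^{-\beta t})$ during its passage. Thus

$$\int_{\text{passage}}|V|^{-5}dt\le C|\xi|^{-5\beta/(\lambda+\beta)}.$$

The exponent satisfies $5\beta/(\lambda+\beta)<1$, since $\lambda>32/3$. By (L3), the set $|\xi|<\epsilon$ has measure $O(\epsilon)$ in the section. This proves the integrability.

Now write $V_t=V(\Phi^{-t}x)$ and $D\Phi^{-t}e=a_tV_t+w_t$, with $w_t\perp V_t$. By (L1), $|w_t||V_t|\le Ce^{-c_0t}$. Both $D\Phi^{-t}e$ and $V_t$ solve the backward variational equation, which gives

$$\dot a_t=-\frac{\langle(DV+DV^{\mathsf T})V_t,w_t\rangle}{|V_t|^2},\qquad|\dot a_t|\le Ce^{-c_0t}|V_t|^{-2}.$$

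The norm of $|V_t|^{-2}$ in $L^{5/2}(\mu)$ is finite and independent of $t$. Set $\eta(e)=\lim_{t\to\infty}a_t$ and apply Minkowski's inequality. ∎

### 5.2. Proof of Theorem 5

*Functions constant in the stable direction.* By (L2), near a point of the cross-section there are $C^{1+\gamma}$ coordinates $(\xi,\theta,w)$ in which $\xi,\theta$ are constant on stable leaves, $V\xi=0$, and $V\theta=1$. By (L3), the image of $\mu$ under $(\xi,\theta)$ is absolutely continuous, and its $\xi$-marginal has bounded density.

The attractor has zero volume, because $\operatorname{div}V=-41/3$. By Fubini's theorem, we can center the coordinates at a point $x_0\in\Omega$ whose stable leaf has points outside $\Omega$ on both sides of $x_0$. Hence there are $\epsilon>0$ and a compactly supported smooth cutoff $\zeta(w)$, equal to $1$ near $0$, whose derivative vanishes on $\Omega\cap\{|\xi|,|\theta|\le2\epsilon\}$.

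Take a smooth $b:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For a small constant $\kappa>0$, set

$$T=\kappa\log(1/r),\qquad n=\lceil e^{c_0T/2}\rceil,\qquad h_j=\zeta(w)\,b(\theta/\epsilon)\,b(n\xi/\epsilon-j)\quad(|j|\le n).$$

The supports of the $h_j$ have bounded overlap, and each has measure at most $C/n$. The vector $h=(h_j)$ satisfies $|Dh|\le Cn$ and $\|h\|_{C^{1+\gamma}}\le Cn^2$. On $\Omega$, the derivative $Dh$ annihilates $E^s$.

*Time averages.* Let $T'=T/\log T$ and $\psi(t)=(e^{-|t-2T|/T'}-1/T)_+$. This function is supported in $[T,3T]$. Define the vector-valued maps

$$F=\int\psi(t)\,U^{-t}h\,dt,\qquad\Psi=\frac F{\sqrt{1+|F|^2}} .$$

Since $|\psi'|\le(\psi+1/T)/T'$ and $h_j\ge0$, we have $|VF|\le(|F|+C)/T'$. By Lemma 14, almost everywhere on $\Omega$,

$$|DF|\le C|\eta||VF|+Cn\int_T^{3T}\epsilon_t\,dt .$$

The map $F\mapsto\Psi$ has derivative of norm at most $(1+|F|^2)^{-1/2}$. It follows that

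$$\|D\Psi\|_{L^{5/2}(\mu)}\le C/T'+Ce^{-c_0T/2}\le C/T' .$$

Forward orbits of the support of $h$ remain in a fixed compact set, so $\|\Psi\|_{C^{1+\gamma}(\mathbb R^3)}\le e^{C_1T}$ for large $T$, with $C_1$ independent of $\kappa$. Taylor's formula, (2), (3), and Hölder's inequality give

$$\sum_j\mathcal E_r(\Psi_j)\le C\|D\Psi\|_{L^{5/2}}^2+Ce^{2C_1T}r^{2\gamma}\le C/T'^2,$$

provided $\kappa<\gamma/C_1$.

*Counting.* For every point in a fixed neighborhood $O$ of $x_0$, some $h_j$ equals $1$ along its orbit for $|t|\le c$. Thus $|F|\ge c$ on $\Phi^{2T}O$, and $\sum_j\|\Psi_j\|^2\ge c$. On the other hand, $0\le\Psi_j\le F_j$ implies

$$\Big\|\sum_j\alpha_j\Psi_j\Big\|\le2T\Big\|\sum_j|\alpha_j|h_j\Big\|\le CTn^{-1/2}|\alpha| .$$

Take $\Lambda=C_2/T'^2$ with $C_2$ large, and consider

$$q(\alpha)=\Lambda\Big\|\sum_j\alpha_j\Psi_j\Big\|^2-\mathcal E_r\Big(\sum_j\alpha_j\Psi_j\Big).$$

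Its trace is at least $c\Lambda$, and its eigenvalues are at most $C\Lambda T^2/n$. By Lemma 13, it is positive definite on a subspace of dimension at least $cn/T^2$. This exceeds $r^{-a}$ for small $r$ if $a<c_0\kappa/2$. The min–max principle gives $\Lambda_\ell\le\Lambda$ for $\ell\le r^{-a}$, and Proposition 6 gives (1). ∎

**Remark 15.** Theorem 5 also holds for the variable-bandwidth kernel $k=\exp(-|x-z|^2/(2r^2\varrho(x)\varrho(z)))$, where $\varrho$ is a fixed smooth positive function. Indeed, (2) and (3) remain valid. The gradient of $G_rf$ is the conditional covariance of $\tilde f(\mathsf z)$ with $\nabla_x\log k$, and $|\nabla_x\log k|\le C|x-z|/r^2$. No other property of the kernel was used.

## 6. Conclusions

On a codimension-one strange attractor, the kernel operators converge to a leafwise Laplacian, but their leading nonconstant eigenfunctions converge weakly to zero. The eigenvalues follow a logarithmic Weyl law, and KAF passes from no skill to consistency when the number of eigenfunctions crosses $N_r$. The collapse also occurs for L63. These statements are asymptotic, and do not conflict with the good forecasts reported in [4] at finite bandwidth.

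The practical implication is that the truncation level must be tied to the bandwidth. By (5), keeping all eigenfunctions with $\Lambda_j\le\Lambda$ gives a squared error of at most $C\operatorname{Lip}(U^\tau Y)^2/\Lambda$, uniformly in $r$. Theorem 2 determines how many eigenfunctions this requires.

The exact law for L63 remains open, as do joint limits in bandwidth and sample size.

## Appendix A. Technical results

### A.1. Proof of Lemma 11

Choose $\beta_0\in C_c^\infty(\mathbb R)$ equal to $\vartheta\tan(\vartheta(t-\frac12))$ on $[0,1]$, and put $\beta(t)=\beta_0(t/T)/T$. Then $\beta'-\beta^2=\vartheta^2/T^2$ on $[0,T]$, and $|\beta'-\beta^2|\le C_\vartheta/T^2$ everywhere.

Define the bounded self-adjoint operator $S=-\int\beta(t)\,dQ_t$ and the positive measure $m_f(dt)=-d\|Q_tf\|^2$. Since $\|Q_tU^\tau f\|=\|Q_{t-\tau}f\|$, we have

$$\langle SU^\tau f,U^\tau f\rangle=\int\beta(t+\tau)\,m_f(dt).$$

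Differentiation at $\tau=0$ gives $2\langle Sf,Vf\rangle=\int\beta'\,dm_f$. Therefore

$$0\le\|Vf-Sf\|^2=\|Vf\|^2-\int(\beta'-\beta^2)\,dm_f .$$

Finally, $m_f$ has total mass at most $\|f\|^2$, and $m_f([0,T])=\|f\|^2-\|f-Q_0f\|^2-\|Q_Tf\|^2$. ∎

### A.2. Proof of Lemma 12

For a sequence $b_n$ of functions or leafwise 1-forms that is bounded in $L^2(\mu)$, write $b_n\rightsquigarrow b$ if $g_nb_n\mu\to b\mu$ weakly. For continuous $w$,

$$\Big|\int g_n\,w\cdot b_n\,d\mu\Big|\le\|b_n\|\Big(\int|w|^2g_n^2\,d\mu\Big)^{1/2},$$

and the last factor tends to $\|w\|$ by Lemma 10. Every bounded sequence thus has a subsequential limit $b$ with $\|b\|\le\limsup\|b_n\|$. Also, $\|U^tg_n-g_n\|\to0$ for each $t$. For functions, $b_n\rightsquigarrow b$ therefore implies $U^{-t}b_n\rightsquigarrow U^{-t}b$, and hence $R_\lambda b_n\rightsquigarrow R_\lambda b$.

Pass to a subsequence that realizes the upper limit in the lemma and along which $df_n\rightsquigarrow\theta$. Then $\|\theta\|\le1$. With $b=\theta(V)$ and $\bar b=\int b\,d\mu$, we have $Vf_n\rightsquigarrow b$ and $\langle Vf_n,g_n\rangle\to\bar b$.

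Fix $\lambda>0$, and set $\varphi_n=f_n-R_\lambda f_n=\lambda R_\lambda Vf_n$. Then $\varphi_n\rightsquigarrow\varphi=\lambda R_\lambda b$. By (10),

$$\|d\varphi_n-df_n+(R_\lambda Vf_n)\eta\|\le C/\lambda .$$

Along a further subsequence, $d\varphi_n\rightsquigarrow\theta'$, where $\|\theta'-\theta+(R_\lambda b)\eta\|\le C/\lambda$.

We have $d(g_n\varphi_n)=g_n\,d\varphi_n+\varphi_n\,dg_n$, and the last term tends to zero in $L^1$. In each chart, integrate by parts in $y$ against products of a function in $C_c^\infty(B)$ and a continuous function of $a$. In the limit, this shows that $\varphi\in\mathcal W$ and $d\varphi=\theta'$. By the definition of $\sigma$,

$$\sigma|\bar b|\le\|\bar b\,\eta+d\varphi\|\le1+C\|R_\lambda b-\bar b\|+C/\lambda .$$

By ergodicity, the last two terms vanish as $\lambda\to\infty$. ∎
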